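# Sharp Incremental Passivity Conditions for Hybrid-Angle Control with Mismatched Setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known passivity certificate for Hybrid-Angle Control (HAC) is a sufficient condition, and it applies only about trajectories whose DC voltage and angle equal their setpoints. This paper removes that assumption for the averaged inverter model. We give a closed-form gain condition for passivity about every trajectory within given voltage, current and angle ratings, while the compared trajectory stays in an explicit angle window. The condition is sharp: if it fails and the AC shunt conductance is zero or small enough, no storage function exists. Any mismatch prevents the window from being the whole circle, but a $2\pi$ reset of the controller angle restores global passivity. For pairs of rated trajectories with a common DC input, we find a strictly weaker sharp condition. On strictly incrementally passive networks with positive shunt conductances, the strict conditions have two consequences. With the reset, any rated solution is globally exponentially stable. Without it, almost all solutions that ultimately respect the voltage and current ratings converge to one another.

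**Index Terms:** Passivity, Grid-Forming Inverter, Hybrid-Angle Control, Multi-Inverter, Nonlinear Control

## I. Introduction

As inverters replace synchronous generators, the stability of a power grid comes to depend on many independently tuned controllers. The topology and loads seen by these controllers change constantly. A useful certificate should therefore be checkable at each device and remain valid when the operating point moves.

Passivity is a standard route to such certificates; see [5] for a recent account. Grid-forming controls rarely have it outright. Matching control is passive in its own rotating frame [7], and dispatchable virtual oscillator control has a passivity index that must be offset against the network [6].

HAC [2] is an exception. Almost global stability is known for one converter [2] and for converters joined by a DC network [3]. Miller, Desai, He, Smith and Hug [1, Thm. 3.1] gave a sufficient, network-independent condition for passivity at the DC and AC ports, which is the closest earlier result. All three analyses assume that the reference trajectory has its DC voltage and angle at their setpoints. Under proportional DC control, a load change in general destroys this equality. Integral control restores it [4], but interferes with load sharing [3].

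This paper determines the passivity properties of HAC when the setpoints need not solve the power flow equations. Table I summarizes the results. A trajectory is *rated* if its DC voltage error is at most $\Delta$, its current is at most $I$, and its half-angle error is at most a corresponding value $b$. The gain ratio is $\rho=\gamma/\eta$, and $\rho_1<\rho_0$ are explicit local constants. Each new condition is sufficient for every shunt conductance $G\ge0$ and necessary when $G=0$.

**Table I: Passivity conditions for HAC**

| Result | Reference trajectory | Compared trajectory | Condition |
|---|---|---|---|
| [1], optimized | at the setpoints | arbitrary | $\rho>\rho_0$ (sufficient) |
| Theorem 1 | any rated | half-angle error at most $a$ | $\rho\,c(a,b)\ge\rho_0$ |
| Corollary 1 | any rated | any rated | $\rho^2\ge\Delta^2+\rho_0^2$ |
| Corollary 2 (reset at $a$) | any rated | arbitrary | $\rho\,c(a,b)\ge\rho_0$ |
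| Theorem 2 | any rated | rated, same DC input | $\rho^2\ge\Delta^2+\rho_1^2$ |

Several ingredients are borrowed. The basic storage function is that of [1], [2]. Testing passivity on pairs of steady states is standard in equilibrium-independent passivity [8]. The reset follows the hysteretic sign switching used for quaternions [9], and sign-indefinite storage functions come from dominance theory [10].

Section II fixes the model and definitions. Section III proves the passivity conditions, and Section IV applies them to networks. Section V evaluates them for the inverters of [1]. Section VI concludes.

## II. Preliminaries

### A. Inverter Model and HAC

We use the averaged model of [1]. Let $w$ be the DC voltage, and let $v,i\in\mathbb R^2$ be the filter voltage and current in the $\alpha\beta$ frame. The modulation is $\mu\psi$, with constant $\mu$ and $\psi=[\cos\theta,\sin\theta]^\top$. Given setpoints $w^*$ and $\theta^*(t)=\omega_0t+\theta^*(0)$, the HAC law is
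$$\dot\theta=\omega_0+\eta(w-w^*)-\gamma\sin\big((\theta-\theta^*)/2\big).$$
Put $\rho=\gamma/\eta$ and $\phi=(\theta-\theta^*)/2\in\mathbb R/2\pi\mathbb Z$. The closed loop is
$$
\begin{aligned}
C_{\rm dc}\dot w&=-gw+\kappa w^*+u_{\rm dc}-\mu\psi^\top i, &\qquad C\dot v&=-Gv+i+u_{\rm ac},\\
L\,\tfrac{d}{dt} i&=-Ri-v+\mu w\psi, & \dot\phi&=\tfrac\eta2\,(w-w^*-\rho\sin\phi).
\end{aligned}\tag{1}
$$
Here $\kappa$ is the proportional DC gain and $g=G_{\rm dc}+\kappa$. We assume $G,\kappa\ge0$, and that all other constants in (1) and $\omega_0$ are positive. The state is $x=(w,v,i,\phi)$. The input $u=(u_{\rm dc},u_{\rm ac})$ consists of the DC current reference and the injected AC current. The output is $y=(w,v)$.

A *steady state* is a trajectory that is constant in a frame rotating at $\omega_0$. Identify $\mathbb R^2$ with $\mathbb C$ in the frame of $\theta^*$, so that $\psi=e^{2j\phi}$, and put $Z=R+j\omega_0L$. Every pair $(\phi,i)$ defines a steady state through
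$$
\begin{aligned}
w&=w^*+\rho\sin\phi, &\qquad v&=\mu w\psi-Zi,\\
u_{\rm dc}&=gw-\kappa w^*+\mu\psi^\top i, & u_{\rm ac}&=(G+j\omega_0C)v-i.
\end{aligned}\tag{2}
$$
The symbol $\top$ always denotes the real inner product.

### B. Incremental Passivity and Ratings

For two trajectories, write $\delta x=x-\bar x$, and likewise for other signals.

**Definition 1.** The inverter is *incrementally passive* on a class of pairs of trajectories if there is a function $V(t,x,\bar x)\ge0$ such that, along every pair in the class and for all $t_0\le t_1$,
$$V\big|_{t_1}-V\big|_{t_0}\le\int_{t_0}^{t_1}\delta u^\top\delta y\,dt.\tag{3}$$

No form or regularity is imposed on $V$. For two steady states, $\delta u^\top\delta y$ is constant. If it is negative, then (3) fails as $t_1\to\infty$, whatever $V$ is. We call this the *steady-state test*.

**Definition 2.** A condition is *sharp* for a class if both of the following hold:

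- It implies incremental passivity on the class for every $G\ge0$.
- Whenever it fails, there is a $G_0>0$ such that incremental passivity on the class fails for all $0\le G<G_0$.

A sharp condition is thus necessary and sufficient at $G=0$. No condition that is independent of $G$ can improve on it.

**Definition 3.** Fix ratings $0\le\Delta<\rho$ and $I\ge0$. Put $W=w^*+\Delta$ and $b=\arcsin(\Delta/\rho)$. A trajectory is *rated* if at all times
$$|w-w^*|\le\Delta,\qquad \|i\|\le I,\qquad |\phi|\le b.\tag{4}$$

By (1), the angle bound is forward invariant as long as the voltage bound holds. Rated trajectories need not be steady, balanced or periodic.

## III. Incremental Passivity of HAC

### A. Passivity at the DC and AC Ports

For a window $a\in[b,\pi]$ with $a>0$, define
$$h=\frac{\mu^2}{2R},\qquad \rho_0=\frac{\mu I+\sqrt{\mu^2I^2+2hgW^2}}{g},\qquad c(a,b)=\frac{\cos\frac{a+b}2}{\cos\frac{a-b}2},\tag{5}$$
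with $c(\pi,0)=1$. The main result is the following.

**Theorem 1.** *Consider all pairs in which $\bar x$ is rated and $x$ satisfies $|\phi|\le a$, with no bound on the voltages or currents of $x$. The condition*
$$\rho\,c(a,b)\ge\rho_0\tag{6}$$
*is sharp for this class.*

For $a<\pi$, condition (6) reads $\tan\frac a2\tan\frac b2\le\frac{\rho-\rho_0}{\rho+\rho_0}$.

The proof uses two lemmas. Throughout, $s=\sin\delta\phi$ and $d=\sin\phi-\sin\bar\phi$, so that $\|\delta\psi\|=2|s|$.

**Lemma 1.** *If $c(a,b)>0$, $|\phi|\le a$ and $|\bar\phi|\le b$, then $sd\ge c(a,b)s^2$.*

*Proof.* If $b=0$, then $d=s$. Otherwise $c(a,b)>0$ means $a+b<\pi$. The sum-to-product formulas give $d=\chi s$, where
$$\chi=\frac{\cos\frac{\phi+\bar\phi}2}{\cos\frac{\phi-\bar\phi}2}=\frac{1-\tau}{1+\tau},\qquad \tau=\tan\frac\phi2\tan\frac{\bar\phi}2.\tag{7}$$
Since $|\tau|\le\tan\frac a2\tan\frac b2<1$, we have $\chi\ge c(a,b)$. ∎

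The second lemma includes a weight $p$ and a sign $\sigma$ for later use. For $p,r>0$, put
$$g_p=pg-\tfrac h2(p-1)^2,\qquad q_p(r)=g_pr^2-2p\mu Ir-2hW^2.$$
Note that $\rho_0$ is the only positive root of $q_1$. If $q_p(r)\ge0$, then $g_p$ and $\lambda=2(g_pr-p\mu I)/\eta$ are positive. In that case define
$$H=\tfrac12\big(pC_{\rm dc}\delta w^2+C\|\delta v\|^2+L\|\delta i\|^2\big),\qquad S=2\lambda(1-\cos\delta\phi).\tag{8}$$

**Lemma 2.** *Let $q_p(r)\ge0$ and $\sigma=\pm1$. Suppose that $\sigma\rho\,sd\ge rs^2$, $|\bar w|\le W$ and $\|\bar i\|\le I$. If $p\ne1$, suppose also that $|w|\le W$ and $\|i\|\le I$. Then*
$$\dot H+\sigma\dot S\le p\,\delta u_{\rm dc}\delta w+\delta u_{\rm ac}^\top\delta v-G\|\delta v\|^2-\epsilon\big(\delta w^2+\|\delta i\|^2+s^2\big),\tag{9}$$
*where $\epsilon\ge0$ does not depend on the trajectories, and $\epsilon>0$ if $q_p(r)>0$.*

*Proof.* Let the subscript $m$ denote the average over the two trajectories. Then
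$$\delta(w\psi)=\delta w\,\psi_m+w_m\delta\psi,\qquad \delta(\psi^\top i)=\psi_m^\top\delta i+\delta\psi^\top i_m.$$
With $e=(1-p)\delta w\,\psi_m+w_m\delta\psi$, the dynamics (1) give
$$
\begin{aligned}
\dot H={}&p\,\delta u_{\rm dc}\delta w+\delta u_{\rm ac}^\top\delta v-G\|\delta v\|^2\\
&-pg\,\delta w^2-R\|\delta i\|^2+\mu e^\top\delta i-p\mu\,\delta w\,\delta\psi^\top i_m.
\end{aligned}\tag{10}
$$
If $p=1$, we may replace $(w_m,i_m)$ by $(\bar w,\bar i)$ in $e$ and in (10), because $w_m\delta i-\delta w\,i_m=\bar w\,\delta i-\delta w\,\bar i$. In either case, then, $|w_m|\le W$ and $\|i_m\|\le I$.

Since $\psi_m^\top\delta\psi=0$ and $\|\psi_m\|\le1$, we have $\|e\|^2\le(p-1)^2\delta w^2+4W^2s^2$. Moreover,
$$
\begin{aligned}
-R\|\delta i\|^2+\mu e^\top\delta i&=-R\big\|\delta i-\tfrac{\mu}{2R}e\big\|^2+\tfrac h2\|e\|^2,\\
-p\mu\,\delta w\,\delta\psi^\top i_m&\le2p\mu I|s||\delta w|,\\
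\sigma\dot S=\sigma\lambda\eta\,s(\delta w-\rho d)&\le\lambda\eta\big(|s||\delta w|-rs^2\big).
\end{aligned}
$$
By the choice of $\lambda$, the second line of (10) plus $\sigma\dot S$ is at most
$$-R\big\|\delta i-\tfrac{\mu}{2R}e\big\|^2-g_p\big(|\delta w|-r|s|\big)^2-q_p(r)s^2.$$
This proves (9) with $\epsilon=0$. If $q_p(r)>0$, the three squares bound $|s|$, then $|\delta w|$, then $\|\delta i\|$ up to constant factors, which gives $\epsilon>0$. ∎

*Proof of Theorem 1.* If (6) holds, apply Lemmas 1 and 2 with $p=\sigma=1$ and $r=\rho\,c(a,b)$. Then $V=H+S$ satisfies (3).

Suppose that (6) fails. Take $\bar\phi=b$, so that $\bar w=W$ in (2), and regard $\chi$ in (7) as a function of $\phi\in(0,a)$. If $b>0$, it decreases continuously from $1$ to $c(a,b)$. If $b=0$, it equals $1$. In both cases some $\phi\in(0,a)\setminus\{b\}$ has $0<\rho\chi<\rho_0$. For this angle, $s\ne0$ and $\delta w=\rho\chi s$. Complete the two steady states by choosing
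$$\bar i=-I\,\frac{\delta\psi}{2s},\qquad \delta i=\frac{\mu W}{2R}\,\delta\psi.$$
This pair belongs to the class, and $\dot H=0$ along it. Hence (10) with $p=1$ gives
$$
\begin{aligned}
\delta u^\top\delta y&=G\|\delta v\|^2+g\,\delta w^2+R\|\delta i\|^2-\mu\,\delta\psi^\top(W\delta i-\delta w\,\bar i)\\
&=G\|\delta v\|^2+q_1(\rho\chi)s^2.
\end{aligned}
$$
Here $q_1(\rho\chi)<0$, and $\delta v$ does not depend on $G$ by (2). The steady-state test excludes passivity for all small $G\ge0$. ∎

**Corollary 1.**

*(i) Let $\Delta=0$ and $I>0$. The certificate of [1, Thm. 3.1] is feasible exactly when $\rho>\rho_0$. It is therefore contained in the case $(a,b)=(\pi,0)$ of Theorem 1.*

*(ii) Let $\Delta,I>0$. For pairs of rated trajectories, a sharp condition is*
$$\rho^2\ge\Delta^2+\rho_0^2.\tag{11}$$

*Proof.* (i) The certificate asks for $\lambda,\epsilon_1,\epsilon_2>0$ with $\epsilon_2^2<R$, $(\epsilon_1\mu I)^2<g$ and
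$$\lambda\gamma>\frac{(\lambda\eta/2)^2}{g-(\epsilon_1\mu I)^2}+\frac1{\epsilon_1^2}+\frac{\mu^2W^2}{\epsilon_2^2}.$$
By Cauchy–Schwarz, the infimum of the right side over $\epsilon_1,\epsilon_2$ is $(\lambda\eta/2+\mu I)^2/g+2hW^2$. The maximum over real $\lambda$ of $\lambda\gamma$ minus this quantity is $q_1(\rho)$, and a positive value requires $\lambda>0$.

(ii) For $a=b$, we have $\rho\,c(a,b)=\rho\cos b=\sqrt{\rho^2-\Delta^2}$, which proves sufficiency. For necessity, repeat the construction above with a slightly smaller $I$ and with $\phi<b$ close to $b$. Then $\delta i$ is small, so both steady states are rated. ∎

*Remark 1.* The sufficiency proof does not use the form of $\theta^*(t)$, which cancels from $\delta\dot\phi$. It holds for any $C^1$ setpoint signal shared by the two trajectories, including one with a clock error.

### B. Global Passivity

When $\Delta>0$, condition (6) forces $a<\pi-b$. Some restriction of this kind is unavoidable for every $G$.

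**Proposition 1.** *Let $G\ge0$ and the gains be arbitrary. Let $\bar x$ be a steady state with $0<|\bar\phi|<\pi/2$ and $\bar w\ne0$. Then the inverter is not incrementally passive on the pairs $(x,\bar x)$ with $x$ arbitrary.*

*Suppose instead that $\sin\phi$ in (1) is replaced by a continuous periodic function $f(\phi)$ that vanishes at $0$ and is strictly increasing near $0$. Then the same failure occurs at steady states with $\bar\phi$ arbitrarily close to $0$.*

*Proof.* It suffices to find $\phi$ with $f(\phi)=f(\bar\phi)$ and $\phi-\bar\phi\notin\pi\mathbb Z$. Indeed, steady states at these angles have $\delta w=0$ and $i_0:=\mu\bar w\,\delta\psi/Z\ne0$. The choice $\delta i=i_0-\varepsilon i_0/Z$ gives $\delta v=\varepsilon i_0$. Then
$$\delta u^\top\delta y=G\|\delta v\|^2-\delta v^\top\delta i=-\varepsilon|i_0|^2+O(\varepsilon^2),$$
which is negative for small $\varepsilon>0$.

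For $f=\sin$, take $\phi=\pi-\bar\phi$. For general $f$, fix a small $\beta>0$. By periodicity, there is an interval $[\phi_1,\phi_2]$ on which $f$ passes from $f(\beta)$ to $f(-\beta)$ while staying between these values. On it, $f(\bar\phi)=f(\phi)$ defines a continuous function $\bar\phi(\phi)\in[-\beta,\beta]$. The difference $\phi-\bar\phi(\phi)$ changes by $\phi_2-\phi_1+2\beta>0$, so it takes a value outside $\pi\mathbb Z$. ∎

Thus the setpoint assumption in the proof of [1, Thm. 3.1] cannot simply be dropped. A change in how the controller stores its angle removes the obstruction.

Choose a level $a\in(\pi/2,\pi)$ with $a\ge\pi/2+b$. *Wrapped HAC* evolves by (1) on $|\phi|<a$. When $|\phi|$ reaches $a$, it resets $\phi$ to $\phi-\pi\operatorname{sgn}\phi$. The reset changes $\theta$ by $2\pi$, so the modulation and all electrical states remain continuous.

**Corollary 2.** *For HAC wrapped at level $a$, condition (6) is sharp for the class of pairs with $\bar x$ rated and $x$ arbitrary. A level satisfying (6) strictly exists whenever $\rho^2>\Delta^2+(\Delta+\rho_0)^2$.*

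*Proof.* Assume (6). Rated trajectories never reset, and Theorem 1 applies between resets of $x$. Just before a reset, $|\delta\phi|\in[a-b,a+b]\subset[\pi/2,\pi)$, so $\cos\delta\phi\le0$. The reset reverses the sign of $\cos\delta\phi$ and leaves $H$ unchanged. Hence $H+S$ does not increase.

The steady states used for necessity in Theorem 1 have $|\phi|<a$, so they are steady states of wrapped HAC as well.

Finally, if $b>0$, the level $a=\pi/2+b$ gives $\rho\,c(a,b)=\sqrt{\rho^2-\Delta^2}-\Delta$. If $b=0$, every level gives $c(a,b)=1$. ∎

### C. Passivity at the AC Port

If the DC side is not connected to a network, then $u_{\rm dc}$ is the same signal for both trajectories, and less gain is needed. The function
$$m(r)=g-\frac{2\mu I}{r}-h\Big(\sqrt{1+4W^2/r^2}-1\Big)$$
is strictly increasing on $r>0$. Its zero is
$$\rho_1=\frac{2\mu I(g+h)+2h\sqrt{\mu^2I^2+g(g+2h)W^2}}{g(g+2h)}.\tag{12}$$
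Since $m(r)>q_1(r)/r^2$, we have $\rho_1<\rho_0$. As $I\to0$, the ratio $\rho_0/\rho_1$ tends to $\sqrt{1+gR/\mu^2}$, which is unbounded in the DC gain.

**Theorem 2.** *Let $\Delta,I>0$. For pairs of rated trajectories with the same $u_{\rm dc}$, a sharp condition is*
$$\rho^2\ge\Delta^2+\rho_1^2.\tag{13}$$
*Moreover, suppose that (13) fails and $G>0$ is small enough. Then some constant $u_{\rm dc}$ and some lossy RLC branch to an infinite bus produce a rated steady state whose linearization has a positive real eigenvalue.*

*Proof.* Let $r=\rho\cos b=\sqrt{\rho^2-\Delta^2}$ and $p=\sqrt{1+4W^2/r^2}$. Then $2hW^2=\frac h2(p^2-1)r^2$, and hence
$$q_p(r)=p\,r^2\,m(r).\tag{14}$$
Sufficiency follows from Lemma 1 with $a=b$ and Lemma 2 with $\sigma=1$, because $\delta u_{\rm dc}=0$.

Now suppose that $m(r)<0$. Let $\mathcal O$ be the connected open set of triples $(\bar\phi,\bar i,Y)\in\mathbb R\times\mathbb C^2$ with
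$$|\bar\phi|<b,\qquad |\bar i|<I,\qquad \big|Y-\tfrac1{2R}\big|<\tfrac1{2R}.$$
The last inequality says that $\zeta=1/Y-Z$ has positive real part.

Parametrize the steady states (2) near $(\bar\phi,\bar i)$ by $(w,i)$, and put $\bar r=\rho\cos\bar\phi$. The derivative of $\mu w\psi$ with respect to $w$ is $E=\mu\bar\psi(1+2j\bar w/\bar r)\ne0$. In the direction $(1,YE)$, the derivative of $v$ is $\zeta YE$, and the derivative of $u_{\rm dc}$ is
$$D=g+\frac{2\mu}{\bar r}\operatorname{Im}\big(e^{-2j\bar\phi}\,\bar i\big)+\mu^2\Big(\operatorname{Re}Y-\frac{2\bar w}{\bar r}\operatorname{Im}Y\Big).$$
The infimum of the last term over $Y$ is $h\big(1-\sqrt{1+4\bar w^2/\bar r^2}\big)$. Letting $\bar\phi\to b$ and $\bar i\to-jI\bar\psi$ shows that $D$ comes arbitrarily close to $m(r)<0$. On the other hand, $D>0$ at $\bar i=0$, $Y=1/(2R)$. So $\mathcal O$ contains a point with $D=0$ and a point with $D<0$.

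*Loss of passivity.* Take a point with $D=0$. The level set of $u_{\rm dc}$ through it is a smooth surface, because $\partial u_{\rm dc}/\partial i\ne0$, and $(1,YE)$ is tangent to that surface. A curve on the surface with this tangent gives rated steady states with $\delta u_{\rm dc}=0$ and
$$\delta u^\top\delta y=G\|\delta v\|^2-\delta v^\top\delta i=\varepsilon^2\big(G|\zeta|^2-\operatorname{Re}\zeta\big)|YE|^2+o(\varepsilon^2),$$
where $\varepsilon$ is the curve parameter. The steady-state test excludes passivity whenever $G<\operatorname{Re}(1/\zeta)$.

*Instability.* Take a point with $D<0$, and let $0<G<\operatorname{Re}(1/\zeta)$. The impedance $(1/\zeta-G-j\omega_0C)^{-1}$ has positive real part. It is therefore realized at $\omega_0$ by a resistor, an inductor and a leaky capacitor in series. Connect the inverter through this branch, and choose the bus voltage and $u_{\rm dc}$ so that $(\bar\phi,\bar i)$ is a steady state. The steady-state gain from $\delta(\mu w\psi)$ to $\delta i$ is then $Y$.

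Linearize in the rotating frame and try $\delta w=e^{\ell t}$ with $\ell\ge0$. The angle equation and the AC circuit form an exponentially stable cascade driven by $\delta w$. It has a unique response proportional to $e^{\ell t}$, whose amplitude is continuous and bounded in $\ell$. The DC equation becomes $C_{\rm dc}\ell+\hat D(\ell)=0$, where $\hat D$ is real, continuous and bounded, and $\hat D(0)=D<0$. This equation has a root $\ell>0$. ∎

## IV. Stability of Inverter Networks

Consider $N$ inverters with $G_k>0$ and a common $\omega_0$. Their other parameters, ratings and setpoints are arbitrary. They are joined by a $C^1$ network $\dot z=F(t,z,y)$, $u=K(t,z,y)$. We assume that it is strictly incrementally passive: for some $P\succ0$ and $\alpha>0$,
$$\delta z^\top P\,\delta F+\delta y^\top\delta K\le-\tfrac\alpha2\,\delta z^\top P\,\delta z.\tag{15}$$
This allows lossy RLC lines, unbalanced or monotone resistive loads, and independent sources. It does not cover constant-power loads. We speak of an *AC network* if each $u_{{\rm dc},k}$ depends on $t$ alone.

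Let $\mathcal E$ be the sum of $\frac12z^\top Pz$ and the electrical energies of the inverters. The modulation terms cancel in $\dot{\mathcal E}$. Comparing with $(z,y)=0$ in (15) and using Young's inequality gives
$$\dot{\mathcal E}\le-\nu_0\mathcal E+\Pi(t),\tag{16}$$
where $\nu_0>0$ and the continuous function $\Pi$ do not depend on $\eta_k$, $\gamma_k$ or $\theta_k^*$. Solutions therefore exist for all $t\ge0$. Resets cannot accumulate, since $\dot\phi_k$ is bounded on bounded intervals and $\phi_k$ travels at least $2a_k-\pi$ between resets.

### A. Convergence to a Rated Solution

**Theorem 3.** *Suppose that the closed loop has a solution on which every inverter is rated, and that each inverter satisfies (6) strictly for some $a_k\in(b_k,\pi)$. Measure the error from this solution by*
$$\mathcal V=\tfrac12\delta z^\top P\delta z+\sum\nolimits_k(H_k+S_k),$$
*with $p=1$ and $r=\rho_kc(a_k,b_k)$ in (8). Then $\mathcal V(t)\le e^{-\nu t}\mathcal V(0)$ holds*

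*(i) under the original law, whenever $\mathcal V(0)<\min_k2\lambda_k\big(1-\cos(a_k-b_k)\big)$;*

*(ii) under HAC wrapped at the levels $a_k$, for every initial state.*

*The rate is $\nu=\min(\alpha,\nu_1,\dots,\nu_N)$, where $\nu_k>0$ depends only on inverter $k$.*

*Proof.* While $|\phi_k|\le a_k$, we have $|\delta\phi_k|\le a_k+b_k<\pi$, and so
$$S_k\le\frac{2\lambda_k s_k^2}{1+\cos(a_k+b_k)}.\tag{17}$$
Lemmas 1 and 2 then give $\dot H_k+\dot S_k\le\delta u_k^\top\delta y_k-\nu_k(H_k+S_k)$. Summing and using (15) gives $\dot{\mathcal V}\le-\nu\mathcal V$.

In case (i), the bound on $\mathcal V$ implies $|\phi_k|<a_k$ for all $k$, so the bound persists. In case (ii), $|\phi_k|\le a_k$ always holds, and resets do not increase $\mathcal V$. ∎

No inverter needs to know the rated solution. It may be, for example, the steady state after a load step or a line outage.

### B. Almost Global Convergence without Resets

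By Proposition 1, the original law has no global storage function under mismatch. We instead reverse the sign of the angle storage for inverters that remain near $\phi=\pi$. No reference solution is assumed to exist.

**Theorem 4.** *Let every inverter use the original law and satisfy (11) strictly. On an AC network, let it only satisfy (13) strictly. Let $\mathcal B$ be the set of initial states whose solutions satisfy, for all $k$,*
$$\limsup_{t\to\infty}|w_k-w_k^*|\le\Delta_k,\qquad \limsup_{t\to\infty}\|i_k\|\le I_k.$$

*(i) There is a Lebesgue null set $\mathcal Z$ such that any two solutions from $\mathcal B\setminus\mathcal Z$ approach each other exponentially.*

*(ii) If the network is time-invariant in the rotating frame, all these solutions converge to the same rated steady state.*

*(iii) Every rated steady state of the closed loop is locally exponentially stable.*

*Proof.* Enlarge all ratings slightly while keeping the gain conditions strict. From now on $\Delta,I,W,b$ denote the enlarged values.

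*Step 1: each angle settles in one of two arcs.* Let $A^+=[-b,b]$ and $A^-=\pi+[-b,b]$. Along a solution from $\mathcal B$, eventually $\|i\|\le I$ and $|w-w^*|\le\Delta-\varepsilon$ for some $\varepsilon>0$. Outside the interiors of the arcs, $\rho|\sin\phi|\ge\Delta$. There $\phi$ moves from $A^-$ toward $A^+$ with speed at least $\eta\varepsilon/2$. So each angle eventually remains in one arc.

For $T\in\mathbb N$ and $\sigma\in\{\pm1\}^N$, let $\mathcal X_{T,\sigma}$ be the set of states at time $T$ whose solutions satisfy
$$|w_k-w_k^*|\le\Delta_k,\qquad \|i_k\|\le I_k,\qquad \phi_k\in A_k^{\sigma_k}$$
for all $k$ and all $t\ge T$. These sets are closed. Every solution from $\mathcal B$ lies in one of them at some time $T$.

*Step 2: a signed storage function.* Take two solutions from the same $\mathcal X_{T,\sigma}$. Shifting both angles of an inverter by $\pi$ preserves $s$ and reverses $d$. Lemma 1 with $a=b$ therefore gives $\sigma_k\rho_ks_kd_k\ge r_ks_k^2$, where $r_k=\rho_k\cos b_k$.

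Apply Lemma 2 with $p=1$, or, on an AC network, with the weight used in (14). Put
$$\mathcal H=\tfrac12\delta z^\top P\delta z+\sum\nolimits_kH_k,\qquad \mathcal V=\mathcal H+\sum\nolimits_k\sigma_kS_k.$$
By (9), (15) and (17) with $a_k=b_k$, there is a $\nu>0$ such that
$$\dot{\mathcal V}\le-\nu\Big(\mathcal H+\sum\nolimits_kS_k\Big)\le-\nu|\mathcal V|,\qquad t\ge T.\tag{18}$$

*Step 3: the exceptional set is null.* Suppose that $\sigma_k=-1$ for some $k$. If $\mathcal V(T)<0$, then (18) forces $\mathcal V\to-\infty$. This is impossible, because $\mathcal V\ge-4\sum_l\lambda_l$. Two distinct points of $\mathcal X_{T,\sigma}$ differing only in $\phi_k$ would have $\mathcal V(T)=-S_k<0$, so no such points exist. By Fubini's theorem, $\mathcal X_{T,\sigma}$ is null.

The flow from time $0$ to time $T$ is a $C^1$ diffeomorphism onto its image, so the preimage of $\mathcal X_{T,\sigma}$ is also null. Let $\mathcal Z$ be the countable union of these preimages.

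*Step 4: convergence.* Any two solutions from $\mathcal B\setminus\mathcal Z$ lie in a common $\mathcal X_{T,\sigma}$ with all $\sigma_k=+1$. There $\mathcal V$ is comparable to the squared distance between the states, so (18) proves (i).

For (ii), let $\xi(t)$ be such a solution in the rotating frame. Its time shifts are solutions that obey the same bounds. Hence (18) gives $\|\xi(t+\tau)-\xi(t)\|\le Me^{-\nu t/2}$, uniformly in $\tau\in[0,1]$. Thus $\xi(t)$ converges, and its limit is an equilibrium. The limit is rated for the original ratings by (2) and the definition of $\mathcal B$. It is common to all these solutions by (i).

For (iii), a rated steady state lies strictly inside the enlarged ratings. So do small sublevel sets of $\mathcal V$ around it, with all $\sigma_k=+1$. The estimate (18) holds on these sets and makes them invariant. ∎

By Theorem 2, the threshold (13) for conclusion (iii) cannot be lowered by any condition independent of $G$. When terminal voltages are limited, local data suffice to make $\mathcal B$ the whole state space.

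**Corollary 3.** *Consider an AC network with constant $u_{{\rm dc},k}$, on which every solution satisfies $\limsup\|v_k\|\le\hat v_k$. For each inverter, put $J=u_{\rm dc}+\kappa w^*$ and*
$$I=\sqrt{\frac{J^2/g+\hat v^2/R}{\min(R,\,Lg/C_{\rm dc})}},\qquad \Delta=\Big|\frac Jg-w^*\Big|+\frac{\mu I}{g}.$$
*If (13) holds strictly with these ratings, then conclusions (i) and (ii) of Theorem 4 apply to almost every initial state, for all angle setpoints.*

*Proof.* Let $\mathcal E_0=\frac12(C_{\rm dc}w^2+L\|i\|^2)$. Then
$$\dot{\mathcal E}_0=-gw^2+Jw-R\|i\|^2-v^\top i\le-\min\Big(\frac g{C_{\rm dc}},\frac RL\Big)\mathcal E_0+\frac{J^2}{2g}+\frac{\|v\|^2}{2R}.$$
Hence $\limsup\|i\|\le I$. The DC equation then gives $\limsup|w-J/g|\le\mu I/g$. So every initial state lies in $\mathcal B$. ∎

*Remark 2.* Without a known voltage limit, suppose that $F(t,0,0)$ and $K(t,0,0)$ are bounded. Then (16) supplies ratings that hold for all solutions and do not depend on $\eta_k,\gamma_k,\theta_k^*$. Sufficiently large ratios $\rho_k$ therefore give almost global convergence for all angle setpoints. These ratings do depend on the network.

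## V. Numerical Example

We evaluate the formulas for inverter 3 of [1, Table II]. It has $g=1.008\times10^4$ S, $R=6.20\ \mu\Omega$, $w^*=1130$ V and $\rho=100$ kV. We use power-invariant scaling and take $\mu=690/1130$, since [1] does not list $\mu$. The other two inverters give the same thresholds to the precision shown.

**Table II: Thresholds on $\rho=\gamma/\eta$**

| Property | Ratings | Threshold |
|---|---|---|
| Passivity at the setpoints [1] | $\Delta=0$, $I=2$ p.u. | 2.78 kV |
| AC-port passivity (Theorem 2) | $\Delta=0.2w^*$, $I=2$ p.u. | 3.10 kV |
| Two-port passivity (Corollary 1) | same | 3.34 kV |
| Global passivity with reset (Corollary 2) | same | 3.57 kV |
| Almost global convergence (Corollary 3) | $\hat v=2$ p.u., $0\le u_{\rm dc}\le1$ p.u. | 53 kV |

The gains of [1] exceed every threshold. With $\Delta=0.2w^*$ and $I=2$ p.u., the window of Theorem 1 extends to $a\approx\pi-0.0024$, which excludes less than $0.08\%$ of the circle. By Corollary 3, the same gains give almost global convergence for $G_k>0$ and arbitrary angle setpoints, on every AC network satisfying (15) that ultimately keeps terminal voltages within 2 p.u.

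## VI. Conclusion

This paper extended the passivity theorem for HAC from trajectories at the setpoints to all rated trajectories. The conditions are closed-form and decentralized, and they are necessary and sufficient at zero shunt conductance. Under mismatch, passivity holds on an explicit angle window for the original law, and globally with a $2\pi$ reset.

Two questions remain open. One is the exact threshold at a fixed $G>0$, where the conditions may be conservative. The other is whether the original law converges almost globally on every network satisfying (15) when only the existence of a rated steady state is known. The inverters also still need a common time base, although their setpoints no longer have to solve the power flow equations.
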